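# A SHORT PROOF OF THE UNIFORM RATE FOR KERNEL-IMPUTED DISTRIBUTION FUNCTIONS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Chu (1996) stated an almost sure uniform convergence rate for a kernel estimate of a distribution function with responses missing at random. Under their assumptions, a short argument based on Hoeffding's inequality shows that the error equals an explicit nonrandom bias, up to a term of smaller order than their rate. Their bound therefore holds exactly when this bias satisfies it. An example shows that it need not, so the theorem is false as printed. We recover the rate, with a corrected constant, when the covariate density has bounded variation, or when it is bounded and the conditional distribution function has a uniformly Lipschitz derivative in the covariate. Adding the latter pair of conditions also yields their asymptotic normality theorem.

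*Key words and phrases:* Asymptotic normality, Hoeffding's inequality, kernel imputation, missing-at-random, strong uniform consistency.

## 1. Introduction

Suppose that

$$(X_i,Y_i,\delta_i),\quad i=1,\ldots,N, \tag{1.1}$$

are independent copies of $(X,Y,\delta)$. The covariate $X_i$ is always recorded, and the response $Y_i$ is recorded when $\delta_i=1$ and lost when $\delta_i=0$. Following the work of Cheng (1994) on means, Cheng and Chu (1996) estimated the distribution function of $Y$ by replacing each lost indicator $I(Y_i\le y)$ with a kernel regression estimate. Their main result, Theorem 2.1, bounds the uniform error almost surely. Its proof, the only one we know of, draws on the law of the iterated logarithm, the inequality of Singh (1975) for weighted empirical processes, and strong uniform rates for kernel density estimates.

Several ideas from later work are used here. Collecting the total weight that each observed response receives is standard for matching estimators (Abadie and Imbens (2006)). Lin, Ding and Han (2023) and Lin and Han (2022) showed that such totals estimate a density ratio. For nearest neighbor imputation, Portier, Truquet and Yamane (2023) bounded the fluctuation at the parametric rate by an exponential inequality. Chen and Sadinle (2019) analyzed a related kernel estimate by centering it at a smoothed target. The view of an integrated kernel bias as the smoothing error of a convolution comes from Bickel and Ritov (2003) and Giné and Nickl (2008).

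Our purpose is to give an elementary proof of the uniform rate. The printed theorem cannot be proved, because it is false: a Taylor remainder discarded in the proof of its Lemma 2.3 can dominate every other term. Section 2 proves an exact replacement under the original hypotheses, and derives the claimed rate under an added smoothness condition. The random part of the proof consists of one identity whose terms are bounded by Hoeffding's inequality, and it uses none of the three tools named above. Section 3, which is not needed for the rate, treats asymptotic normality, also with added smoothness. Section 4 shows that both original theorems need some such addition.

## 2. Uniform Estimation of the Distribution Function

Let the scalar $X$ have density $f$ with support $S$, and let $Y$ have a continuous distribution function $G$. Responses are missing at random:

$$P(\delta=1|X,Y)=p(X). \tag{2.1}$$

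Put $g=pf$ and $h=(1-p)f$, both zero outside $S$, and $G(y|x)=P(Y\le y|X=x)$. For a kernel $K$ and a bandwidth $b=b(N)$, set

$$k_{ij}=\delta_jK\Big(\frac{X_j-X_i}{b}\Big)I(j\ne i),\qquad D_i=\sum_jk_{ij},\qquad W_{ij}=k_{ij}/D_i,$$

with $0/0=0$ throughout. The estimate is

$$\widehat G(y)=N^{-1}\sum_i\Big\{\delta_iI(Y_i\le y)+(1-\delta_i)\sum_jW_{ij}I(Y_j\le y)\Big\}. \tag{2.2}$$

Write $\|\cdot\|$ for the supremum norm, $G'(y|x)=\partial G(y|x)/\partial x$, and $r_N=(\log N/(Nb))^{1/2}$. The conditions of Cheng and Chu are as follows.

(1) $S$ is a compact interval, on which $g\ge2c>0$ and $g'$ is bounded.

(2) $K$ is a bounded symmetric density vanishing outside $[-1,1]$.

(3) $Nb^5\asymp\log N$.

(4) $L=\sup_{x,y}|G'(y|x)|<\infty$.

That $S$ is an interval is implicit in their treatment of its endpoints. Condition (2) covers both their step kernels and their Lipschitz kernels. Let $V$ have density $K$, and put $K_2=EV^2$ and $C=L\|g'\|K_2$. Their theorem asserts that, almost surely,

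$$\limsup_{N\to\infty}r_N^{-1}\|\widehat G-G\|\le(\|K\|/c)^{1/2}+C/c. \tag{2.3}$$

We center the estimate at its population version. For $x\in S$, let $g_b(x)=Eg(x+bV)$ and

$$G_b(y|x)=\frac{E[g(x+bV)G(y|x+bV)]}{g_b(x)},\qquad G_b(y)=E[\delta I(Y\le y)+(1-\delta)G_b(y|X)].$$

By (2.1), $G_b(y|x)$ is proportional to $E[\delta K((X-x)/b)I(Y\le y)]$. Hence $G_b(\cdot|x)$ and $G_b$ are continuous distribution functions. Finally, let

$$\Lambda=\min\Big\{L\,\mathrm{TV}(h),\ \|h\|\sup_y\mathrm{TV}(G'(y|\cdot))\Big\},$$

where TV is the total variation of a function extended by zero outside $S$. This is finite if $f$ has bounded variation. It is also finite if $f$ is bounded and $G'(y|\cdot)$ is Lipschitz on $S$ uniformly in $y$.

**Theorem 2.1.** *Assume* (2.1) *and Conditions* (1), (2) *and* (4). *Let $b\to0$ and $Nb/\log N\to\infty$, as is the case under Condition* (3).

(a) *Almost surely $\|\widehat G-G_b\|=o(r_N)$, and so*

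$$\limsup_{N\to\infty}r_N^{-1}\|\widehat G-G\|=\limsup_{N\to\infty}r_N^{-1}\|G_b-G\|. \tag{2.4}$$

(b) *If also $\|f\|$, $\Lambda$ and $\theta=\limsup(Nb^5/\log N)^{1/2}$ are finite, then almost surely*

$$\limsup_{N\to\infty}r_N^{-1}\|\widehat G-G\|\le\theta\Big\{\frac{C}{2c}+4L\|h\|+\frac{K_2\Lambda}{2}\Big\}. \tag{2.5}$$

We use the inequality of Hoeffding (1963) in the following form. If the $\xi_j$ are independent with mean zero and $|\xi_j|\le a_j$, then

$$P\Big\{\Big|\sum\xi_j\Big|>3\Big(\log N\sum a_j^2\Big)^{1/2}\Big\}\le2N^{-9/2}. \tag{2.6}$$

**Proof of part (a).** Only a lower bound on the denominators is needed. For small $b$ and $x\in S$, one of $[x-b,x]$ and $[x,x+b]$ lies in $S$, so $g_b(x)\ge c$. Thus $\mu_i=E(D_i|X_i)\ge(N-1)bc$. Markov's inequality and the bound $e^{-z}\le1-z/2$ on $[0,1]$ give the usual Chernoff estimate

$$P(D_i\le\mu_i/4\,|X_i)\le e^{\mu_i/(4\|K\|)}\prod_{j}\Big\{1-\frac{E(k_{ij}|X_i)}{2\|K\|}\Big\}\le e^{-\mu_i/(4\|K\|)}.$$

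Since $Nb/\log N\to\infty$, the Borel-Cantelli lemma shows that almost surely, for large $N$,

$$\min_iD_i\ge(N-1)bc/4. \tag{2.7}$$

When all $D_i$ are positive, (2.2) can be rearranged as

$$N\{\widehat G(y)-G_b(y)\}=\sum_i(Z_i-EZ_i)+\sum_i(1-\delta_i)\frac{A_i}{D_i}+\sum_j\lambda_j\varepsilon_j, \tag{2.8}$$

where

$$\begin{aligned}Z_i&=\delta_iI(Y_i\le y)+(1-\delta_i)G_b(y|X_i),& A_i&=\sum_jk_{ij}\{G(y|X_j)-G_b(y|X_i)\},\\ \lambda_j&=\sum_i(1-\delta_i)W_{ij},&\varepsilon_j&=I(Y_j\le y)-G(y|X_j).\end{aligned}$$

Inequality (2.6) applies to each of the three kinds of sum.

- The $Z_i-EZ_i$ are independent, centered and bounded by 1.
- Given $X_i$, the terms of $A_i$ are independent. They are centered by the definition of $G_b(y|x)$, and bounded by $2L\|K\|b$ by Condition (4).
- Given all the $(X_i,\delta_i)$, the $\lambda_j$ are constants. The $\varepsilon_j$ are then independent, centered by (2.1), and bounded by 1.

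Let $n_b$ be the largest number of the $X_i$ in an interval of length $2b$. Then $\sum\lambda_j\le N$ and $\max\lambda_j\le\|K\|n_b/\min D_i$. So (2.7) gives $\sum\lambda_j^2=O(n_b/b)$.

Choose $y_1,\ldots,y_{N-1}$ with $G_b(y_l)=l/N$, and apply (2.6) to all $N+2$ sums at each $y_l$. The total failure probability is $O(N^{-5/2})$, which is summable. By monotonicity, passing from this grid to all $y$ costs at most $1/N$. Hence (2.7) and (2.8) give, almost surely,

$$\|\widehat G-G_b\|=O\Big\{\Big(\frac{\log N}{N}\Big)^{1/2}+\frac1N\Big(\frac{n_b\log N}{b}\Big)^{1/2}\Big\}=O\Big\{r_N\Big(b+\frac{n_b}{N}\Big)^{1/2}\Big\}. \tag{2.9}$$

The distribution function of $X$ is uniformly continuous, so $n_b/N\to0$ almost surely by the Glivenko-Cantelli theorem. This proves (a).

What remains is deterministic. Let $\mathcal B$ be the set of points of $S$ within distance $b$ of an endpoint.

**Lemma 2.1.** *Assume* (2.1) *and Conditions* (1), (2) *and* (4), *and let $2b$ be at most the length of $S$. Fix $y$, let $m$ be any $L$-Lipschitz extension of $G(y|\cdot)$ to $\mathbb R$, and put $\varphi(t)=\int h(x)m(x+t)\,dx$. Then*

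$$\big|G_b(y)-G(y)-E\{\varphi(bV)-\varphi(0)\}\big|\le\frac{Cb^2}{2c}+2Lb\int_{\mathcal B}h. \tag{2.10}$$

**Proof.** The expression inside the absolute value is $\int h(x)\Delta(x)\,dx$, where

$$\Delta(x)=G_b(y|x)-Em(x+bV)=\frac{\mathrm{Cov}\{g(x+bV),m(x+bV)\}}{g_b(x)}.$$

For $x\in S\setminus\mathcal B$, the denominator is at least $2c$, and the Cauchy-Schwarz inequality bounds the absolute covariance by $\|g'\|Lb^2K_2=Cb^2$. For $x\in\mathcal B$, we use that $\Delta(x)$ is a difference of two averages of $m$ over $[x-b,x+b]$, so $|\Delta(x)|\le2Lb$. The lemma follows.

**Proof of part (b).** Take $m$ constant on each side of $S$. Then

$$\varphi'(t)=\int h(x)m'(x+t)\,dx=\int h(x-t)m'(x)\,dx.$$

Every function $\psi$ of bounded variation satisfies $\int|\psi(x+t)-\psi(x)|\,dx\le|t|\,\mathrm{TV}(\psi)$. Applied to $h$ or to $m'$, this gives $|\varphi'(t)-\varphi'(0)|\le\Lambda|t|$. As $EV=0$, we get $|E\varphi(bV)-\varphi(0)|\le\Lambda K_2b^2/2$. Also $\int_{\mathcal B}h\le2b\|h\|$ and $b^2/r_N=(Nb^5/\log N)^{1/2}$. Thus (2.10) and (2.4) yield (2.5), and the theorem is proved.

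**Remark 2.1.** Part (a) assumes nothing beyond the original hypotheses, and shows that (2.3) holds if and only if it holds with $G_b$ in place of $\widehat G$. The term $(\|K\|/c)^{1/2}$, which was meant to cover the random error, is not needed for that purpose. The last two terms of (2.5) account for the boundary and the Taylor remainder, which the original bias calculation omits. Condition (1) allows $c$ to be decreased, so under the assumptions of (b) the printed bound (2.3) holds for all sufficiently small $c$. Under the assumptions of (a) alone we have $\|G_b-G\|\le Lb$, and so $\|\widehat G-G\|\le Lb+o(r_N)$ almost surely.

**Remark 2.2.** If $f$ is bounded, part (a) improves to

$$\|\widehat G-G_b\|=O\{(\log N/N)^{1/2}\}\quad\text{almost surely}. \tag{2.11}$$

To see this, cover $S$ by $O(1/b)$ adjacent intervals of length $2b$. The number $n$ of the $X_i$ in any one of them satisfies $Ee^n\le e^{4Nb\|f\|}$. Hence $P(n>5Nb\|f\|)\le e^{-Nb\|f\|}$. It follows that $n_b=O(Nb)$ almost surely, and (2.9) gives (2.11).

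**Remark 2.3.** Suppose that $G(\xi_q)=q$ and that $G$ has a positive derivative at $\xi_q$. Under the assumptions of (b), for a large constant $M$ we have $\widehat G(\xi_q-Mr_N)<q<\widehat G(\xi_q+Mr_N)$ eventually. Thus $\widehat G^{-1}(q)-\xi_q=O(r_N)$ almost surely.

## 3. Asymptotic Normality

The weights $\lambda_j$ also give the limit distribution, without $U$-statistics. Fix $y$, and write $m(x)=G(y|x)$, $\sigma^2=m(1-m)$ and $\rho=h/g$. For this result Cheng and Chu use the following conditions, which allow unbounded support.

(1\*) $S$ is an interval, on which $g'$ is bounded.

(3\*) $\log N=O(Nb^2)$ and $Nb^4\to0$.

(5) $E[\sigma^2(X)/p(X)]$ and $E[\{1-p(X)\}\{m'(X)/g(X)\}^2]$ are finite.

These do not suffice (see Section 4), and we add one more.

(6) $f$ is bounded and $m'$ is Lipschitz on $S$.

Let $c_N\asymp b^t$ with $0<t\le1/4$. Put $\widehat g_i=D_i/((N-1)b)$ and $\tau_i=I(\widehat g_i\ge c_N)$. Cheng and Chu trim by setting the $i$th imputation error to zero when $\tau_i=0$. The quantity they study is therefore

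$$\widetilde G(y)=N^{-1}\sum_i\Big[\delta_iI(Y_i\le y)+(1-\delta_i)\Big\{\tau_i\sum_jW_{ij}I(Y_j\le y)+(1-\tau_i)m(X_i)\Big\}\Big].$$

It involves the unknown $m$ at the trimmed points. Under Condition (1), however, (2.7) shows that $\widetilde G=\widehat G$ eventually.

We first bound the denominators. By Bernstein's inequality (Serfling (1980), p. 95), an average of $n$ i.i.d. variables in $[0,M]$ with mean at most $\mu$ differs from its mean by more than $s$ with probability at most $2\exp\{-ns^2/(2M(\mu+s))\}$. Apply this given $X_i$, with $M=\|K\|/b$, $\mu=\|f\|$ and $s=b^{1/3}$. Since $Nb^{5/3}/\log N\to\infty$, the event

$$\Omega_N=\Big\{\max_i|\widehat g_i-g_b(X_i)|\le b^{1/3}\Big\}$$

has probability tending to one.

Uniformly on $S$ we have $g/2-O(b)\le g_b\le g+O(b)$, and $b^{1/3}=o(c_N)$. Put $\gamma=g+c_N$. For large $N$, it follows that $g_b\le\gamma$ and that, on $\Omega_N$,

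$$\tau_i/\widehat g_i\le4/\gamma(x)\quad\text{whenever }x\in S,\ |x-X_i|\le b. \tag{3.1}$$

Indeed $2\widehat g_i\ge g(x)-c_N$, while $\tau_i=1$ gives $2\widehat g_i\ge2c_N$.

From here on, let $\lambda_j=\sum_i(1-\delta_i)\tau_iW_{ij}$. The next lemma, proved in the Appendix, is a version of the density ratio property of Lin and Han (2022).

**Lemma 3.1.** *Under* (2.1) *and Conditions* (1\*), (2), (3\*) *and* (4) *to* (6), *$N^{-1}\sum_j\sigma^2(X_j)\{\lambda_j-\delta_j\rho(X_j)\}^2\to0$ in probability.*

**Theorem 3.1.** *Under the assumptions of Lemma* 3.1, *$N^{1/2}\{\widetilde G(y)-G(y)\}$ is asymptotically normal with mean zero and variance $\mathrm{Var}\,m(X)+E[\sigma^2(X)/p(X)]$.*

**Proof.** Put $R_i=((N-1)b)^{-1}\sum_jk_{ij}\{m(X_j)-m(X_i)\}$. Since $1+\rho=1/p$,

$$\begin{aligned}N\{\widetilde G(y)-G(y)\}={}&\sum_j\Big\{m(X_j)-G(y)+\frac{\delta_j\varepsilon_j}{p(X_j)}\Big\}\\&+\sum_j\{\lambda_j-\delta_j\rho(X_j)\}\varepsilon_j+\sum_i(1-\delta_i)\frac{\tau_iR_i}{\widehat g_i}.\end{aligned}$$

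The first sum has i.i.d. centered terms with the stated variance. The second is $o_p(N^{1/2})$, by Lemma 3.1 and Chebyshev's inequality given all the $(X_i,\delta_i)$.

For the third, condition on $\delta_i$ and $X_i=x$. Then $R_i$ has variance $O(b\gamma(x)/N)$ and mean $E[g(x+bV)\{m(x+bV)-m(x)\}]$. On $\mathcal B$ this mean is $O(b\gamma(x))$. Elsewhere, by Condition (6) and $EV=0$, it equals

$$b\,m'(x)E[V\{g(x+bV)-g(x)\}]+O(b^2\gamma(x))=O\big(b^2\{|m'(x)|+\gamma(x)\}\big).$$

Now $P(X\in\mathcal B)=O(b)$, and $E[(1-\delta)|m'(X)|/g(X)]<\infty$ by Condition (5). Therefore

$$E[(1-\delta_i)|R_i|/\gamma(X_i)]=O\{(b/(Nc_N))^{1/2}+b^2\}=o(N^{-1/2}).$$

By (3.1) and Markov's inequality, the third sum is $o_p(N^{1/2})$. The central limit theorem finishes the proof.

## 4. A Counterexample

The example uses lacunary series of Weierstrass type and works for every kernel satisfying Condition (2). Let $J$ be a nonempty set of positive integers, and let $\omega_k=2\pi8^k$. For $x$ and $y$ in $[0,1]$, define

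$$g(x)=\frac12,\qquad h(x)=\frac12\Big\{1+\sum_{k\in J}2^{-k}\cos\omega_kx\Big\},$$

$$G(y|x)=y+y(1-y)\sum_{k\in J}16^{-k}\cos\omega_kx.$$

Then $0\le h\le1$, the sum $f=g+h$ is a density, and each $G(\cdot|x)$ has a positive density on $[0,1]$. Generate $\delta$ by (2.1) with $p=g/f\ge1/3$. Conditions (1), (4) and (5) hold, with $c=1/4$, $L\le\pi/2$ and $C=0$.

Apply Lemma 2.1 at $y=1/2$, extending $m$ periodically. By orthogonality,

$$\varphi(t)=\frac14+\frac1{16}\sum_{k\in J}32^{-k}\cos\omega_kt.$$

Every term of the series for $\varphi(0)-E\varphi(bV)$ is nonnegative, and $1-\cos z\ge z^2/3$ for $|z|\le1$. Keeping a single term, we obtain from (2.10)

$$G(1/2)-G_b(1/2)\ge b^2\Big(\frac{\pi^2K_2}{12}\,2^k-2\pi\Big)\quad\text{for each }k\in J\text{ with }\omega_kb\le1. \tag{4.1}$$

Under Condition (3) we have $r_N\asymp b^2$. Three conclusions follow.

*The constant in* (2.3) *fails even for smooth models.* Take $J=\{k\}$, so that $f$, $p$ and $G(y|x)$ are infinitely differentiable in $x$. The right side of (2.3) is $2\|K\|^{1/2}$. By (2.4) and (4.1), the left side exceeds it once $k$ is large.

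*The rate fails under Conditions* (1) *to* (4) *alone.* Let $J$ consist of all positive integers. The largest $k$ allowed in (4.1) has $2^k\asymp b^{-1/3}$. Hence $G(1/2)-G_b(1/2)\ge ab^{5/3}$ for some $a>0$ and all small $b$. By (2.4), the left side of (2.3) is almost surely infinite, so no choice of $c$ or $C$ restores the bound.

*Asymptotic normality fails if Condition* (6) *is dropped.* In the last model take $b=N^{-2/7}$, which satisfies Condition (3\*). Then $\widetilde G=\widehat G$ eventually, and (2.11) gives, almost surely,

$$N^{1/2}\{G(1/2)-\widetilde G(1/2)\}\ge aN^{1/42}-O\{(\log N)^{1/2}\}\to\infty.$$

## Appendix: Proof of Lemma 3.1

The event $\Omega_N$ is symmetric in the observations and $P(\Omega_N)\to1$. It is therefore enough to prove that $I(\Omega_N)\sigma(X_1)\lambda_1$ converges in mean square to $U=\delta_1\sigma(X_1)\rho(X_1)$. By Condition (5), $\sigma h=0$ almost everywhere on $\{g=0\}$, and $EU^2=\int_S\sigma^2h^2/g<\infty$. Let

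$$\widehat h=\frac1{(N-1)b}\sum_{i\ne1}(1-\delta_i)K\Big(\frac{X_1-X_i}{b}\Big).$$

Given $\delta_1$ and $X_1=x$, this has mean $h_b(x)=Eh(x+bV)$ and variance $O(1/(Nb))$. Lebesgue's differentiation theorem gives $h_b\to h$ almost everywhere. So $\widehat h\to h(X_1)$ in probability.

On $\{\delta_1=1\}$, the point $X_1$ is almost surely interior to $S$ and has $g(X_1)>0$. Once $b$ is less than the distance from $X_1$ to the boundary, on $\Omega_N$ every $i$ with $|X_i-X_1|\le b$ has $\widehat g_i=g(X_1)+O(b^{1/3})$. For large $N$ all these $i$ have $\tau_i=1$, and $\lambda_1=\{1+o(1)\}\widehat h/g(X_1)$. On $\{\delta_1=0\}$ we have $\lambda_1=0$. Hence $I(\Omega_N)\sigma(X_1)\lambda_1\to U$ in probability.

It remains to show that the squares are uniformly integrable. By (3.1),

$$0\le I(\Omega_N)\sigma(X_1)\lambda_1\le4U_N,\qquad U_N=\delta_1\sigma(X_1)\widehat h/\gamma(X_1),$$

and $U_N\to U$ in probability. Jensen's inequality gives $h_b^2(x)\le Eh^2(x+bV)$. For large $N$ and $x,u\in S$ with $|x-u|\le b$, we have $\sigma^2(x)\le\sigma^2(u)+Lb$ and $\gamma(x)\ge g(u)+c_N/2$. By Fubini's theorem,

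$$EU_N^2\le\int_S\frac{\sigma^2h_b^2}{\gamma}+O\Big(\frac1{Nbc_N^2}\Big)\le\int_S\frac{(\sigma^2+Lb)h^2}{g+c_N/2}+o(1)\le EU^2+\frac{2L\|h\|b}{c_N}+o(1).$$

Together with Fatou's lemma, this gives $EU_N^2\to EU^2$. By Scheffé's lemma $U_N^2\to U^2$ in mean, so the $U_N^2$ are uniformly integrable. The lemma follows.
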